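# A COMPOUND POISSON BOUND FOR BOUNDED ASSOCIATED VARIABLES AND EXPONENTIAL RATES FOR KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Exponential inequalities under association are usually obtained by blocking, which loses much of the rate. This article proves that a centered sum of associated variables with values in $[0,1]$ is dominated, for all the moments $E(\cdot-a)_+^p$ with $p\ge2$, by twice an explicit centered compound Poisson variable with the same variance. The bound depends only on the covariance matrix, and requires no stationarity, geometry or decrease rate. For every nonincreasing bound on the sorted rows of this matrix, we determine the largest possible $L^p$ norm of the centered sum up to absolute constants. In particular, geometric decrease gives the same exponential speed as independence. For associated fields on $\mathbb Z^d$ with bounded densities and covariances $O(e^{-a|i-j|^{d\gamma}})$, $0<\gamma\le1$, we also find the worst-case exponential rate of the kernel density estimator.

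## 1. Introduction

For associated variables, in the sense of Esary, Proschan and Walkup [8], zero covariances imply independence. One therefore expects the covariances to control the deviations of sums. For moments of fixed order this goes back to Birkel [2]; see Bulinski and Shashkin [4] for random fields. On the exponential scale much less is known. With geometrically decreasing covariances, blocking arguments such as those of Ioannides and Roussas [14] and Oliveira [20] bound the probability of a fixed deviation of the mean by $e^{-c\sqrt n}$ at best. The cumulant method of Doukhan and Neumann [7] gives $e^{-cn^{1/3}}$. The large deviation principle of Henriques and Oliveira [13] assumes faster than geometric decrease. Under mixing, Merlevède, Peligrad and Rio [17, 18] obtained much better rates, using the order of the integers and losing logarithms in the geometric case. Janson's inequality [15] needs no order, but assumes exact independence outside a graph.

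The starting point of this article is the work of Henriques and Oliveira [12], who sought to characterize the exponential rate of the kernel density estimator under association. They use the inequality of Dewan and Prakasa Rao [6]: for the sum $S$ of $n$ associated variables with values in $[0,1]$, and $\lambda>0$,
$$\Big|Ee^{\lambda S}-\prod_iEe^{\lambda X_i}\Big|\le\lambda^2e^{\lambda n}\sum_{i<j}\operatorname{Cov}(X_i,X_j).$$
As they point out, the direct use of this bound leads to an unattainable condition. The difficulty is the factor $e^{\lambda n}$. We prove that, with no further assumption,
$$\log Ee^{\lambda(S-ES)}\le\frac{\lambda^2}{2}\sum_{i,j}\operatorname{Cov}(X_i,X_j)\,e^{16|\lambda|\rho_{ij}},\qquad\lambda\in\mathbb R.\tag{1.1}$$
Here $\rho_{ij}$ is the larger of the ranks of $\operatorname{Cov}(X_i,X_j)$ in its row and in its column, counted from the largest entry.

Inequality (1.1) is part of a comparison with a compound Poisson law, which has a version for all square integrable associated variables (Theorem 4.1). The corresponding moment bound is optimal for every decrease rate of the sorted covariances, with constants independent of the order of the moment (Theorem 4.2).

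Kernels are not monotone, and for them we use a variant of the argument that does rely on the geometry of $\mathbb Z^d$ (Theorem 4.3). For sequences with geometric covariances and bandwidth $h$, it raises the exponent $\sqrt{nh^3}$ of [12, Theorem 5.1] to $nh/\log(1/h)$. The last section contains examples and shows that this exponent is optimal. Optimality always refers to the worst case over the class considered. The extremal samples may depend on $n$ and need not be stationary.

The proofs pass through a stochastic bound on the zero-biased law of Goldstein and Reinert [10]. Goldstein and Işlak [9] derived concentration from bounded zero-bias couplings, and Daly [5] derived Poisson comparisons from stochastic bounds on size-biased laws. Goldstein and Wiroonsri [11] applied Stein's method to normal approximation under association. The removal of neighbouring variables by positive correlation appears in Boppana and Spencer [3]. For independent summands, the models for Theorems 4.1 and 4.2 are due to Bentkus [1] and Latała [16]. The new step is Lemma 3.1, where the error made at each range of dependence is absorbed by a translation of the test function at the next range.

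## 2. Definitions and assumptions

A random vector $X$ is associated if $\operatorname{Cov}(F(X),G(X))\ge0$ for all bounded coordinatewise nondecreasing $F,G$. Independent variables are associated. Association is preserved by nondecreasing maps and by $X\mapsto-X$ [8]. For sums we use the following assumptions.

**(A1)** $X_1,\dots,X_n$ are associated and have finite variances.

**(A2)** The variables take values in $[0,1]$.

For density estimation the $n$ variables are indexed by a subset of $\mathbb Z^d$, with the supremum norm, and
$$\hat f_n(x)=\frac1{nh}\sum_iK\Big(\frac{x-X_i}{h}\Big).$$

**(A3)** Each $X_i$ has a density bounded by $B$, and $\operatorname{Cov}(X_i,X_j)\le A\exp(-a|i-j|^{d\gamma})$ for $i\ne j$, where $A,a>0$ and $0<\gamma\le1$.

**(A4)** $K$ is a probability density of bounded variation.

Let $\mathcal E=\{1,\dots,n\}\times\mathbb R$, and let $\mu$ be the product of counting measure and Lebesgue measure. For $s=(i,u)$ put $\xi_s=\mathbf 1\{X_i>u\}$, and let $H(s,s')=\operatorname{Cov}(\xi_s,\xi_{s'})$. Under (A1) we have $H\ge0$, and Hoeffding's formula gives
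$$\operatorname{Cov}(X_i,X_j)=\iint H((i,u),(j,v))\,du\,dv.$$

A *ranking* is a symmetric measurable function $\rho:\mathcal E^2\to[0,\infty]$, finite almost everywhere on $\{H>0\}$, such that
$$\mu\{s':\rho(s,s')\le r\}\le r\qquad\text{for all }s\in\mathcal E,\ r>0.\tag{2.1}$$
No triangle inequality is required. A ranking always exists: take the larger of $\mu\{H(s,\cdot)\ge H(s,s')\}$ and $\mu\{H(s',\cdot)\ge H(s,s')\}$. Given a ranking, define a measure $\nu$ on $(0,\infty)$ by
$$\int w\,d\nu=\iint_{H>0}w(16\rho)\,H\,d\mu\,d\mu.\tag{2.2}$$
Its total mass is the variance of $S=\sum_iX_i$.

Under (A2) the covariance matrix alone provides a ranking. Sort its $i$th row as $c_{i,1}\ge\dots\ge c_{i,n}$, breaking ties arbitrarily. Let $k_i(j)$ be the position of $\operatorname{Cov}(X_i,X_j)$ in this list, and put $\rho_{ij}=\max(k_i(j),k_j(i))$. Set $\rho((i,u),(j,v))=\rho_{ij}$ for $u,v\in[0,1)$, and $\rho=\infty$ otherwise. Then
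$$\nu=\sum_{i,j}\operatorname{Cov}(X_i,X_j)\,\delta_{16\rho_{ij}}\le2\sum_{i,k}c_{i,k}\,\delta_{16k}.\tag{2.3}$$

For any finite measure $\nu$ on $(0,\infty)$, let $Z_\nu$ be the infinitely divisible variable with
$$\log Ee^{\mathrm iuZ_\nu}=\int(e^{\mathrm iur}-1-\mathrm iur)\,r^{-2}\,\nu(dr).$$
It is centered, and its variance is the mass of $\nu$. We say that a bounded centered variable $T$ is *controlled by* $\nu$ if
$$E[T\varphi(T)]\le\int E\varphi'(T+r)\,\nu(dr)\tag{2.4}$$
for every $\varphi$ in the class $\Phi$ of nondecreasing convex $C^1$ functions.

We need two known covariance bounds. Write $F\ll G$ if both $G+F$ and $G-F$ are coordinatewise nondecreasing.

**Lemma 2.1** (Newman [19]). *If $F_1\ll G_1$ and $F_2\ll G_2$ are bounded functions of an associated vector, then $|\operatorname{Cov}(F_1,F_2)|\le\operatorname{Cov}(G_1,G_2)$.*

**Lemma 2.2** (compare [12, Lemma 2.1]). *Suppose (A1) holds and the variables have densities bounded by $B$. If $g:\mathbb R\to[0,1]$ is nondecreasing, then*
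$$\operatorname{Cov}(g(X_i),g(X_j))\le2B^{2/3}\operatorname{Cov}^{1/3}(X_i,X_j).$$

*Proof.* Since $g$ is a mixture of indicators of half-lines, the left side is at most $\sup_{u,v}H((i,u),(j,v))$. This function is $B$-Lipschitz in each of $u,v$. If it takes the value $z$, it is at least $z/2$ on a square of side $z/(2B)$. Hence $\operatorname{Cov}(X_i,X_j)\ge z^3/(8B^2)$. □

## 3. Some preliminary results

The first two lemmas establish (2.4), and the last two draw its consequences.

**Lemma 3.1.** *Suppose (A1) holds and the variables are bounded. For every ranking, $T=S-ES$ is controlled by the measure (2.2).*

*Proof.* Let $|X_i|\le L$ and restrict $\mathcal E$ to $\{1,\dots,n\}\times[-L,L)$. Then $W=\int\xi_s\,d\mu(s)$ differs from $T$ by a constant. As $\Phi$ is invariant under translations, it suffices to prove
$$\operatorname{Cov}(W,\varphi(W))\le\iint E\varphi'(W+16\rho)\,H\,d\mu\,d\mu,\qquad\varphi\in\Phi.\tag{3.1}$$
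We may replace $\rho$ by $\min(\rho,\mu(\mathcal E))$, which preserves (2.1) and does not increase the right side. For $r\ge0$ put
$$W_s^r=\int_{\rho(s,s')>r}\xi_{s'}\,d\mu(s'),\qquad D(r,\varphi)=\int\operatorname{Cov}(\xi_s,\varphi(W_s^r))\,d\mu(s).$$
Thus $D(0,\varphi)$ is the left side of (3.1), and $D(r,\varphi)=0$ for large $r$. We claim that, for $0\le r<M$,
$$D(r,\varphi)\le E\varphi'(W+4M)\iint_{r<\rho\le M}H\,d\mu\,d\mu+D\big(M,\varphi(\cdot+4M)\big).\tag{3.2}$$

Let $R_s=\{s':r<\rho(s,s')\le M\}$ and $W_s=W_s^M$. Let $W_{ss'}=W_{s's}$ be the integral of $\xi$ over the set where both $\rho(s,\cdot)>M$ and $\rho(s',\cdot)>M$. By (2.1),
$$\mu(R_s)\le M,\qquad W_s^r\le W_s+M,\qquad W_s-M\le W_{ss'}\le W_s\le W.\tag{3.3}$$
The function
$$\psi(x)=\frac{\varphi(x+4M)-\varphi(x+2M)}{2M}$$
is nondecreasing, and $\varphi'(x+2M)\le\psi(x)\le\varphi'(x+4M)$.

All these quantities are defined, and (3.3) holds, for any measurable $\xi:\mathcal E\to[0,1]$. We check monotonicity in $\xi$ by differentiating along segments. A functional that is nondecreasing in $\xi$ is also nondecreasing in $X$.

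First, the functional
$$\int_{R_s}\xi_{s'}\psi(W_{ss'})\,d\mu(s')+\varphi(W_s+M)-\varphi(W_s^r)$$
is nondecreasing. Its derivative at a coordinate $s'\in R_s$ is $\psi(W_{ss'})-\varphi'(W_s^r)$, which is nonnegative by (3.3). At a coordinate where $\rho(s,\cdot)>M$, the derivative is at least $\varphi'(W_s+M)-\varphi'(W_s^r)\ge0$. The other coordinates do not occur. By association,
$$\operatorname{Cov}(\xi_s,\varphi(W_s^r))\le\int_{R_s}\operatorname{Cov}(\xi_s,\xi_{s'}\psi(W_{ss'}))\,d\mu(s')+\operatorname{Cov}(\xi_s,\varphi(W_s+M)).\tag{3.4}$$

Second, both $\xi_s+\xi_{s'}-(\xi_s-E\xi_s)\xi_{s'}$ and $\psi(W_{ss'})$ are nondecreasing. Therefore
$$\begin{aligned}\operatorname{Cov}(\xi_s,\xi_{s'}\psi(W_{ss'}))&=H(s,s')\,E\psi(W_{ss'})+\operatorname{Cov}\big((\xi_s-E\xi_s)\xi_{s'},\psi(W_{ss'})\big)\\&\le H(s,s')\,E\varphi'(W+4M)+\operatorname{Cov}\big(\xi_s+\xi_{s'},\psi(W_{ss'})\big).\end{aligned}$$
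Insert this in (3.4) and integrate in $s$. By symmetry, the terms in $\xi_s$ and $\xi_{s'}$ contribute equally. We obtain the first term on the right of (3.2), plus $\int\operatorname{Cov}(\xi_s,G_s)\,d\mu(s)$, where
$$G_s=\varphi(W_s+M)+2\int_{R_s}\psi(W_{ss'})\,d\mu(s').$$

Third, $\varphi(W_s+4M)-G_s$ is nondecreasing. Indeed, it involves only coordinates where $\rho(s,\cdot)>M$, we have $\mu(R_s)\le M$, and (3.3) gives
$$0\le2M\psi'(W_{ss'})=\varphi'(W_{ss'}+4M)-\varphi'(W_{ss'}+2M)\le\varphi'(W_s+4M)-\varphi'(W_s+M).$$
Hence $\operatorname{Cov}(\xi_s,G_s)\le\operatorname{Cov}(\xi_s,\varphi(W_s+4M))$, which proves (3.2).

Now fix $\eta>0$, put $M_k=2^k\eta$, and apply (3.2) successively on $(0,M_0],(M_0,M_1],\dots$ until the remainder vanishes. The total translation for the interval ending at $M_k$ is $4(M_0+\dots+M_k)<8M_k$. This is at most $16\max(\rho,\eta)$ when $\rho$ lies in that interval. Letting $\eta\to0$ gives (3.1). □

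A kernel is a difference of two monotone functions. Applying Lemma 3.1 to each would give a variance term of order $n$, whereas the kernel sum has variance close to $nh$. The next lemma preserves the cancellation.

**Lemma 3.2.** *Let $(\alpha_i,\beta_i)$, indexed by $n$ points of $\mathbb Z^d$, form an associated family of $2n$ variables with values in $[0,1/2]$. Put*
$$Y_i=\alpha_i-\beta_i-E(\alpha_i-\beta_i),\qquad V_i=\alpha_i+\beta_i.$$
*Fix $r_0\ge1$, and let*
$$r_k=2^kr_0,\qquad M_k=(3r_k)^d,\qquad u_k=\max_i\sum_{j:|j-i|>r_{k-1}}\operatorname{Cov}(V_i,V_j).$$
*Then $T=\sum_iY_i$ is controlled by*
$$\nu=M_0\sum_iE|Y_i|\,\delta_{3M_0}+2n\sum_{k\ge0}3^ku_k\,\delta_{6M_{k+2}}.$$

*Proof.* Regard all variables as functions on $[0,1/2]^{2n}$. Fix $i$, and put
$$W_k=\sum_{|j-i|>r_k}Y_j,\qquad U_k=\sum_{r_k<|j-i|\le r_{k+1}}V_j.$$
A ball of radius $r_k$, $k\ge0$, has at most $M_k$ points, so $|T-W_k|\le M_k$.

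Given $\varphi\in\Phi$ and $M>0$, write $\varphi_*=\varphi(\cdot+3M)$ and $\psi=(\varphi(\cdot+2M)-\varphi(\cdot+M))/M$. Whenever $|T-W|\le M$,
$$\varphi'(T)\le\varphi'(W+M)\le\psi(W)\le\varphi_*'(T),\qquad0\le M\psi'(W)\le\varphi_*'(T).\tag{3.5}$$

Call a nondecreasing $C^1$ function $G$ a *$(k,\varphi)$-majorant* if its derivatives in $\alpha_j$ and $\beta_j$ are at least $\varphi'(T)$ whenever $|j-i|>r_k$. Let
$$\Delta_k(\varphi)=\inf_G\ \max_{|l-i|\le r_{k-1}}\operatorname{Cov}(V_l,G),$$
the infimum being over these majorants. A large multiple of $\sum_jV_j$ is a majorant, so $\Delta_k(\varphi)$ is finite. For large $k$ it is zero.

Take $M=M_{k+2}$ and $W=W_{k+2}$. Let $G_1$ be a $(k+1,\varphi_*)$-majorant and $G_2$ a $(k+2,\varphi_*)$-majorant. Then $G=U_k\psi(W)+2G_1$ is a $(k,\varphi)$-majorant. Indeed, by (3.5) and $U_k\le M$, its derivatives at the site $j$ are

- nonnegative if $|j-i|\le r_k$;
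- at least $\psi(W)\ge\varphi'(T)$ if $r_k<|j-i|\le r_{k+1}$;
- at least $2\varphi_*'(T)-M\psi'(W)\ge\varphi'(T)$ otherwise.

Let $|l-i|\le r_{k-1}$. We have $(V_l-EV_l)U_k\ll MV_l+U_k$ and $M\psi(W)\ll G_2$. By Lemma 2.1,
$$\begin{aligned}\operatorname{Cov}(V_l,U_k\psi(W))&=\operatorname{Cov}(V_l,U_k)\,E\psi(W)+\operatorname{Cov}\big((V_l-EV_l)U_k,\psi(W)\big)\\&\le u_kE\varphi_*'(T)+\operatorname{Cov}(V_l+U_k/M,\,G_2).\end{aligned}$$
Consequently
$$\Delta_k(\varphi)\le u_kE\varphi_*'(T)+2\Delta_{k+1}(\varphi_*)+2\Delta_{k+2}(\varphi_*).$$
Since $2/3+2/9<1$, downward induction on $k$ gives
$$\Delta_k(\varphi)\le\sum_{m\ge k}3^{m-k}u_m\,E\varphi'\big(T+3(M_{k+2}+\dots+M_{m+2})\big).\tag{3.6}$$

Finally take $M=M_0$ and $W=W_0$, so that $|\varphi(T)-\varphi(W)|\le M\psi(W)$. We have $Y_i\ll V_i$ and $|Y_i|\ll V_i$. Also $\varphi(W)\ll G$ and $M\psi(W)\ll G$ for every $(0,\varphi_*)$-majorant $G$. Thus
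$$\begin{aligned}E[Y_i\varphi(T)]&\le\operatorname{Cov}(Y_i,\varphi(W))+\operatorname{Cov}(|Y_i|,M\psi(W))+M\,E|Y_i|\,E\psi(W)\\&\le2\Delta_0(\varphi_*)+M_0\,E|Y_i|\,E\varphi'(T+3M_0).\end{aligned}$$
Apply (3.6), note that $3(M_0+M_2+\dots+M_{m+2})\le6M_{m+2}$, and sum over $i$. □

**Lemma 3.3.** *If $T$ is controlled by $\nu$, then*
$$\log Ee^{\lambda T}\le\frac{\lambda^2}2\int e^{\lambda r}\,\nu(dr),\qquad\lambda>0,\tag{3.7}$$
$$E(T-z)_+^p\le E(2Z_\nu-z)_+^p,\qquad z\in\mathbb R,\ p\ge2.\tag{3.8}$$
*Moreover, for $p>2$, the number $t=\|T_+\|_p$ satisfies*
$$t^p\le(p-1)\int(t+r)^{p-2}\,\nu(dr).\tag{3.9}$$

*Proof.* Taking $\varphi(x)=e^{\lambda x}$ in (2.4) bounds the derivative of $\log Ee^{\lambda T}$ by $\lambda\int e^{\lambda r}\nu(dr)$. Integration gives (3.7). Taking $\varphi(x)=x_+^{p-1}$ gives (3.9), because $E(T_++r)^{p-2}\le(t+r)^{p-2}$.

For (3.8), let $F$ be the convolution of $(x-z)_+^2$ with a smooth compactly supported probability density. Then $F''$ is bounded, nonnegative and nondecreasing. Let $(Z_\theta)$ be a Lévy process independent of $T$, with $Z_1$ distributed as $2Z_\nu$. Put $Y_\theta=\sqrt\theta\,T+Z_{1-\theta}$. By Dynkin's formula, for $0<\theta<1$,
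$$\frac d{d\theta}EF(Y_\theta)=\frac{E[TF'(Y_\theta)]}{2\sqrt\theta}-\int\frac{E[F(Y_\theta+2r)-F(Y_\theta)-2rF'(Y_\theta)]}{r^2}\,\nu(dr).$$
Applying (2.4) conditionally on $Z_{1-\theta}$ shows that the first term is at most $\frac12\int EF''(Y_\theta+r)\,\nu(dr)$. The subtracted integral is at least as large, since
$$F(y+2r)-F(y)-2rF'(y)=\int_0^{2r}(2r-w)F''(y+w)\,dw\ge\frac{r^2}2F''(y+r).$$
Hence $EF(T)\le EF(2Z_\nu)$, and removing the smoothing proves the case $p=2$. For $p>2$, use that $(x-z)_+^p$ is a constant multiple of $\int_z^\infty(w-z)^{p-3}(x-w)_+^2\,dw$. □

**Lemma 3.4.** *Suppose $T$ satisfies (3.8) with $p=2$. For all $t,\lambda,y>0$,*
$$P(T\ge t)\le3\exp\Big(-\frac{\lambda t}2+2\lambda^2\int_{r\le y}e^{2\lambda r}\,\nu(dr)\Big)+\frac{16\,\nu(y,\infty)}{t^2}.\tag{3.10}$$
*If in addition $\nu(0,\ell]+\int_{r>\ell}e^{br^\gamma}\nu(dr)\le v$, where $\ell\ge0$, $b>0$ and $0<\gamma\le1$, then*
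$$P(T\ge t)\le19\exp\Big(-\min\Big\{\frac{t^2}{96v},\ \frac t{8\ell},\ \frac{bt^\gamma}8\Big\}\Big).\tag{3.11}$$

*Proof.* Write $Z_\nu=Z'+Z''$, where the independent centered summands correspond to the restrictions of $\nu$ to $(0,y]$ and $(y,\infty)$. Since $(x+w)_+^2\le x_+^2+2x_+w+w^2$,
$$\frac{t^2}4P(T\ge t)\le E(2Z_\nu-t/2)_+^2\le E(2Z'-t/2)_+^2+4\nu(y,\infty).$$
Now use $x_+^2\le4(e\lambda)^{-2}e^{\lambda x}$ and $\log Ee^{2\lambda Z'}\le2\lambda^2\int_{r\le y}e^{2\lambda r}\nu(dr)$. This gives (3.10) if $\lambda t\ge2$. Otherwise its right side exceeds $1$.

Inequality (3.11) is trivial if $t^2<v$. If $t^2\ge v$, take
$$y=\max(t,\ell),\qquad\lambda=\min\Big\{\frac t{24v},\ \frac1{2\ell},\ \frac{bt^{\gamma-1}}2\Big\}.$$
The integral in (3.10) is then at most $3v$. So the two terms are at most $3e^{-\lambda t/4}$ and $16e^{-bt^\gamma}$. □

## 4. Main results

We begin with the comparison theorem.

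**Theorem 4.1.** *Suppose (A1) holds. Let $\rho$ be any ranking and define $\nu$ by (2.2). Then both $S-ES$ and $ES-S$ satisfy (3.7), (3.8) and (3.10).*

*In particular, under (A1) and (A2), inequality (1.1) holds, and*
$$E\big(\pm(S-ES)-z\big)_+^p\le E(2Z-z)_+^p,\qquad z\in\mathbb R,\ p\ge2,$$
*where*
$$Z=\sum_{i,j}16\rho_{ij}(N_{ij}-EN_{ij})$$
*and the $N_{ij}$ are independent Poisson variables with means $\operatorname{Cov}(X_i,X_j)/(16\rho_{ij})^2$. Moreover, $\operatorname{Var}Z=\operatorname{Var}S$.*

*Proof.* Replace each $X_i$ by $\max(-L,\min(X_i,L))$. These variables are associated. Their function $H$ is the original one on levels in $[-L,L)$, and is zero elsewhere. By Lemma 3.1, their centered sum is controlled by a measure smaller than $\nu$, hence by $\nu$. It therefore satisfies (3.7) and (3.8). Fatou's lemma, as $L\to\infty$, gives both inequalities for $S-ES$, and Lemma 3.4 gives (3.10).

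Changing $X$ to $-X$ reflects the levels in $H$, up to a null set. The reflected ranking produces the same $\nu$, so the same bounds hold for $ES-S$. The last assertions follow from (2.3). □

The next result determines exactly how much the sorted covariances say about the sum. Fix $1/4\ge\theta_1\ge\dots\ge\theta_n\ge0$ with $\theta_1>0$. The restriction to $1/4$ loses nothing under (A2). Let $\mathcal A_n(\theta)$ be the class of samples satisfying (A1), (A2) and $c_{i,k}\le\theta_k$ for all $i,k$. For $p\ge2$, let $\tau_p$ be the unique positive solution of
$$\tau^2=(p-1)\,n\sum_{k=1}^n\theta_k\Big(1+\frac k\tau\Big)^{p-2}.\tag{4.1}$$

**Theorem 4.2.** *For every $n$, every such sequence $\theta$ and every $p\ge2$,*
$$\frac1{480}\min(n,\tau_p)\le\sup_{\mathcal A_n(\theta)}\|S-ES\|_p\le23\min(n,\tau_p).$$

*Proof.* The upper bound by $n$ is clear, and so is the case $p=2$. For $p>2$, let $t=\|(S-ES)_+\|_p>0$. By Lemma 3.1, (2.3) and (3.9),
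$$t^2\le2(p-1)n\sum_k\theta_k(1+16k/t)^{p-2}.$$
If $t>16\tau_p$, the right side is at most $2\tau_p^2$, which is impossible. The negative part is treated in the same way, and $16\sqrt2<23$.

For the lower bound, let $t_0$ be $24$ times the supremum in the statement. We first prove that, for integers $1\le j\le n$ and real $q$ with $2\le q\le p/j$,
$$n\sum_{k\le n/j}\theta_k\Big(\frac{jk}{t_0}\Big)^{q-2}\le\frac{t_0^2}j.\tag{4.2}$$

Choose $m$ with $2^m\le n/j<2^{m+1}$. Put $\pi_l=\theta_{2^l}-\theta_{2^{l+1}}$ for $0\le l<m$, and $\pi_m=\theta_{2^m}$. To each dyadic block $Q\subset\{1,\dots,2^m\}$ of size $2^l$ attach an independent Bernoulli$(\pi_l)$ variable $\eta_Q$. The variables $X_i=\max_{Q\ni i}\eta_Q$ are associated.

If the smallest block containing $i$ and $i'$ has size $2^l$, then $\operatorname{Cov}(X_i,X_{i'})$ is at most the probability that $\eta_Q=1$ for some common block. This is at most $\pi_l+\dots+\pi_m=\theta_{2^l}$. Hence $c_{i,k}\le\theta_k$.

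Let $T_1$ be the centered sum of these variables, and reveal the $\eta_Q$ in order of decreasing size. The martingale difference of $T_1$ corresponding to a block of size $2^l$ is
$$d_Q=2^l(\eta_Q-\pi_l)\prod_{Q'\supsetneq Q}(1-\eta_{Q'})\prod_{l'<l}(1-\pi_{l'}).$$
Since $\sum_l\pi_l\le1/4$, we have $E|d_Q|^q\ge3^{-q}2^{lq}\pi_l$. Interpolation between the exponents $2$ and $\infty$ gives $\sum_QE|d_Q|^q\le2^qE|T_1|^q$. Summation by parts gives
$$\sum_l2^{l(q-1)}\pi_l\ge\frac12\sum_l2^{l(q-1)}\theta_{2^l}\ge2^{1-q}\sum_{k\le n/j}k^{q-2}\theta_k.$$
There are $2^{m-l}$ blocks of size $2^l$, so
$$E|T_1|^q\ge12^{-q}\,\frac nj\sum_{k\le n/j}k^{q-2}\theta_k.\tag{4.3}$$

Take $j$ independent copies of this family, with centered sums $T_1,\dots,T_j$, and complete the sample with zeros. It belongs to $\mathcal A_n(\theta)$. Restricting to the event that all the $T_l$ have a given sign, the inequality of arithmetic and geometric means yields
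$$E|T_1+\dots+T_j|^p\ge j^p\big(E(T_1)_\pm^{p/j}\big)^j.$$
Thus $t_0/24\ge(j/2)\|T_1\|_{p/j}\ge(j/2)\|T_1\|_q$. Together with (4.3), this proves (4.2).

Put $t=20t_0$. If $t>n$ the proof is finished, so suppose $t\le n$. Let $J$ be the largest power of two not exceeding $p/2$. We split the right side of (4.1), evaluated at $\tau=t$, into the following ranges. Whenever a range is nonempty, the value of $j$ used for it satisfies $j\le t\le n$.

- For $k>t/2$, use $1+k/t\le3k/t$ and (4.2) with $j=1$, $q=p$. The contribution is at most $(p-1)(3/20)^{p-2}t_0^2\le t_0^2$.
- For $t/(2j)<k\le t/j$, where $j=2,4,\dots,J$, use $q=p/j$. Here $(1+k/t)^p\le e^q$ and $jk/t_0\ge10$, so the contribution is at most $qe^q10^{2-q}t_0^2$. The sum over these $j$ is at most $3e^2t_0^2$.
- For $k\le t/(2J)$, use $j=J$, $q=2$. Since $p<4J$, the contribution is at most $4e^2t_0^2$.

The total is less than $t^2$. Hence $\tau_p\le t$, as required. □

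We now turn to the kernel estimator.

**Theorem 4.3.** *Suppose (A1), (A3) and (A4) hold. There is $c>0$, depending only on $A,a,B,d,\gamma$ and $K$, such that for all $n$, $x\in\mathbb R$, $0<h\le1/e$ and $0<\varepsilon\le1$,*
$$P\big(|\hat f_n(x)-E\hat f_n(x)|\ge\varepsilon\big)\le38\exp\Big(-c\min\Big\{\frac{\varepsilon^2nh}{\log^{1/\gamma}(1/h)},\ (\varepsilon nh)^\gamma\Big\}\Big).\tag{4.4}$$
*If $K$ is also $\kappa_1$-Lipschitz and $I$ is a bounded interval, then $P(\sup_I|\hat f_n-E\hat f_n|\ge2\varepsilon)$ is at most $1+\kappa_1|I|/(\varepsilon h^2)$ times the right side of (4.4).*

*Proof.* Let $\kappa$ be the total variation of $K$. As $K$ vanishes at infinity, Jordan's decomposition gives
$$\kappa^{-1}K((x-y)/h)=g_1(y)-g_2(y),$$
with $g_1,g_2$ nondecreasing and taking values in $[0,1/2]$. Apply Lemma 3.2 to $\alpha_i=g_1(X_i)$ and $\beta_i=g_2(X_i)$. Then $T=nh(\hat f_n(x)-E\hat f_n(x))/\kappa$ and $E|Y_i|\le2Bh/\kappa$.

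By Lemma 2.2 and (A3), $u_k\le C\exp(-4c_1r_k^{d\gamma})$, with $C,c_1>0$ independent of $n,x,h,r_0$. Choose $b>0$, also independent of these, such that $b(6M_{k+2})^\gamma\le2c_1r_k^{d\gamma}$ for all $k$. Then
$$\sum_{k\ge0}3^ku_ke^{b(6M_{k+2})^\gamma}\le C\sum_{k\ge0}3^k\exp(-2c_12^{kd\gamma}r_0^{d\gamma})\le C'\exp(-c_1r_0^{d\gamma}).$$
Take $r_0^{d\gamma}=\max(1,1/c_1)\log(1/h)$. The last bound is then at most $C'h$, and $M_0$ is of order $\log^{1/\gamma}(1/h)$.

By Lemmas 3.3 and 3.4, inequality (3.11) holds with $\ell=3M_0$ and $v=C''nhM_0$. Take $t=\varepsilon nh/\kappa$. Since $\varepsilon\le1$, the term $t/\ell$ is at least a constant times $t^2/v$. Exchanging $\alpha_i$ and $\beta_i$ treats the lower tail, and (4.4) follows.

For the uniform statement we discretize as in [12]. The function $\hat f_n-E\hat f_n$ is $2\kappa_1h^{-2}$-Lipschitz. It suffices to apply (4.4) at the midpoints of intervals of length $\varepsilon h^2/\kappa_1$ covering $I$. □

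## 5. Some examples

We first identify the exponential rate of the sample mean.

**Corollary 5.1.** *Let $\theta$ be nonincreasing, with $\theta_1=1/4$ and $0\le\theta_k\le k^{-2}$. Put $\chi_n=\min_{k\le n}k^{-1}\log(1/\theta_k)$. For $0<\varepsilon\le3/4$,*
$$e^{-2n\chi_n}\le\sup_{\mathcal A_n(\theta)}P(S-ES\ge\varepsilon n)\le e^{-\varepsilon^2n\chi_n/70}.$$

*Proof.* Take $\lambda=\varepsilon\chi_n/64$, so that $\theta_ke^{16\lambda k}\le\theta_k^{3/4}\le k^{-3/2}$. By Theorem 4.1 and (2.3), the probability is at most $\exp(-\lambda\varepsilon n+3\lambda^2n)$. Since $\chi_n\le\log4$, the upper bound follows.

For the lower bound, let $k$ attain the minimum. Divide the sample into at most $2n/k$ independent blocks of size at most $k$. Let the variables of each block equal a common Bernoulli$(\theta_k)$ variable. All the variables equal $1$ with probability at least $e^{-2n\chi_n}$, and then $S-ES\ge3n/4$. □

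Thus, for these sequences, a bound $e^{-cn}$ holds throughout $\mathcal A_n(\theta)$, for all $n$, exactly when $\theta_k$ decreases at least geometrically. Polynomial decrease guarantees only a polynomial rate. In that case Theorem 4.2 shows that $\theta_k=O(k^{-p/2})$, $p>2$, implies $\|S-ES\|_p=O(\sqrt n)$. This is the exponent of Birkel [2] for bounded sequences, now with no ordering of the variables.

The next result covers deviations of every size, and allows unbounded variables.

**Corollary 5.2.** *Suppose (A1) holds and $0<\gamma\le1$. Assume one of the following conditions, with positive constants:*

*a) (A2) holds and $c_{i,k}\le Ae^{-ak^\gamma}$ for all $i,k$;*

*b) for each $i$, the $k$th largest of the numbers $\sup_{u,v}H((i,u),(j,v))$, $1\le j\le n$, is at most $Ae^{-ak^{\gamma_1}}$, and $P(|X_i|\ge u)\le Ae^{-au^{\gamma_2}}$ for $u\ge0$, where $1/\gamma=1/\gamma_1+1/\gamma_2$.*

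*Then, with $c>0$ depending only on these constants,*
$$P(|S-ES|\ge t)\le38\exp\big(-c\min\{t^2/n,\ t^\gamma\}\big),\qquad t>0.$$

*Proof.* By Theorem 4.1 and (3.11) with $\ell=0$, it suffices to show that $\int e^{br^\gamma}\nu(dr)\le Cn$ for some $b>0$. In case a) this follows from (2.3).

In case b), note that $H\le1/4$ and $H((i,u),(j,v))\le P(|X_j|\ge|v|)$. For given $i$ and $0<z\le1/4$, the condition $H\ge z$ therefore leaves at most $C\log^{1/\gamma_1}(1/z)$ values of $j$. It also forces $|u|,|v|\le C\log^{1/\gamma_2}(1/z)$. Hence $\rho=C'\log^{1/\gamma}(1/H)$ is a ranking, and $\iint H^{1/2}\,d\mu\,d\mu\le C''n$. Choose $b$ so that $e^{b(16\rho)^\gamma}\le H^{-1/2}$. □

The exponent in b) is the one found in [18] for weakly dependent sequences with $\gamma<1$. Condition a) holds, after changing constants, for any finite set of sites of a $[0,1]$-valued associated field on $\mathbb Z^d$ with covariances $O(e^{-a|i-j|^{d\gamma}})$. For $\gamma=1$ this gives a large deviation bound of volume order. For $\gamma<1$ no such bound holds over the class: take a cube of $n$ sites all equal to one Bernoulli$(e^{-an^\gamma})$ variable.

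Finally, we show that neither term in the exponent of (4.4) can be improved beyond a constant factor. Let $K=\mathbf 1_{[-1/2,1/2]}$, let $x=0$, and let $h$ be small. Take an index set made of disjoint cubes of $k$ sites, the last possibly incomplete. Attach a Bernoulli$(\pi)$ variable $\eta_Q$ to each cube, and a uniform variable $\zeta_i$ on $(-1/2,1/2)$ to each site, all independent. For $i\in Q$ put
$$X_i=h\zeta_i\quad\text{if }\eta_Q=1,\qquad X_i=2+\zeta_i\quad\text{if }\eta_Q=0.$$
These identically distributed variables are nondecreasing in the $\zeta_i$ and the $-\eta_Q$, so they are associated. Assumption (A3) holds with $B=1$ whenever $\pi\le h$ and $4\pi\le Ae^{-ak^\gamma}$. Moreover, $E\hat f_n(0)=\pi/h$.

First take $\pi=h$, and let $k$ be the largest admissible $d$th power, which is of order $\log^{1/\gamma}(1/h)$. If $k$ divides $n$, then $nh\hat f_n(0)/k$ is binomial with parameters $n/k$ and $h$. For $nh\ge k$, the standard lower bound for binomial tails gives
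$$P\big(\hat f_n(0)-E\hat f_n(0)\ge\varepsilon\big)\ge c\exp\Big(-\frac{C\varepsilon^2nh}{\log^{1/\gamma}(1/h)}\Big).$$

Next suppose $t=\varepsilon nh\ge1$. Take a $d$th power $k\in[2t,2^{d+1}t]$, and $\pi=\min(\varepsilon h,Ae^{-ak^\gamma}/4)$. A single complete cube with $\eta_Q=1$ produces a deviation of at least $\varepsilon$, so this deviation has probability at least $\pi$. When $t^\gamma$ is the smaller term in (4.4), we have $\varepsilon\ge1/t$ and $\log(1/h)\le t^\gamma$. Hence $\pi\ge ce^{-Ct^\gamma}$.

Under a polynomial bound on the covariances, the same construction allows $\pi$ to be the minimum of $\varepsilon h$ and a constant times a negative power of $t$. So no rate faster than polynomial in $n$ holds over such a class. This agrees with [12, Theorem 5.3], whose hypotheses force the exponent obtained there to be $o(\log n)$.
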